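\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{How Slowly Should Learning MAC Forget? A $\pi^2/6$ Threshold and Acquisition Laws at Fixed Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning medium access control (L-MAC) discounts a node's last successful slot by a factor $\beta$ after every collision. In simulations, values of $\beta$ near one behave like the persistent rule $\beta=1$. We ask when they obey the same schedule acquisition law, for $n$ saturated nodes that start from uniform weights and share a period of $n+s$ slots, with $s$ fixed. For $\beta_n\to1$ with $1-\beta_n=n^{-o(1)}$, the answer depends on $\lambda_n=n\prod_{k\ge1}(1-\beta_n^k)$. If $\lambda_n\to\lambda<\infty$, acquisition time divided by $n^2$ converges, with all moments, to the extinction time of a logistic birth--death chain started from infinity. This is the persistent law exactly when $\lambda=0$. If $\lambda_n\to\infty$, the quadratic scale is lost. In particular, when $(1-\beta_n)\log n\to\gamma\in(0,\infty)$, acquisition is quadratic for $\gamma<\pi^2/6$ and takes $\exp(n^{1-\pi^2/(6\gamma)+o(1)})$ slots for $\gamma>\pi^2/6$. Very slow forgetting can also hurt. If $n(1-\beta_n)$ has a finite positive limit, acquisition takes at least order $n^2\log n$ slots with probability bounded away from zero.
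\end{abstract}

\section{Introduction}

Nodes that observe only their own acknowledgments can settle into a collision-free periodic schedule. In L-MAC \cite{Fang}, each node keeps a probability vector over the slot positions, or \emph{phases}, of the period. A success concentrates the vector on one phase, and each later collision multiplies that phase's weight by roughly $\beta$. Fang \emph{et al.} prove almost-sure convergence for $0<\beta<1$. Their simulations show faster convergence for larger $\beta$, and they recommend $\beta=0.95$.

Our question comes from Dester's analysis of permanent reservations \cite{Dester}. He proves a quadratic acquisition law for reservation slotted ALOHA with a fixed number of spare phases. He then simulates L-MAC at both $\beta=0.95$ and $\beta=1$. With no spare phases, the two settings deliver almost the same goodput, and $\beta=1$ acquires about as fast as his rate-matched protocol. How close to one must $\beta$ be for his law to govern L-MAC, and is closer always better?

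Earlier results do not decide this. For the closely related communication-free learning algorithm with fixed parameters, the bound of \cite{Duffy} is $\exp(O(n\log n))$. Checco and Leith \cite{Checco} identify fading memory as the obstacle to better bounds, and obtain polynomial convergence by replacing it with periodic resets. The memoryless case $\beta=0$ is the dispersion process on the complete graph, which is exponentially slow above half load \cite{Cooper}; see also \cite{Bertschinger}. Its critical window at half load is described by a logistic diffusion \cite{DeAmbroggio}. The discrete logistic chain that appears below belongs to the family studied by Lambert \cite{Lambert}.

We keep the number of spare phases fixed and let $\beta=\beta_n$ tend to one. Our contributions are:

\begin{itemize}
\item A limit law on the scale $n^2$ when $1-\beta_n=n^{-o(1)}$ and $\lambda_n=n\prod_k(1-\beta_n^k)$ converges. The law of \cite{Dester} at unit intensity is the member $\lambda=0$ of this family.
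\item Bounds for large $\lambda_n$. They place the transition at $1-\beta_n\sim\pi^2/(6\log n)$ and determine the stretched-exponential exponent beyond it.
\item A second failure of the quadratic law at $1-\beta_n\sim\mu/n$, $\mu>0$, caused by two nodes contesting one phase. Mean acquisition time is therefore not monotone in $\beta$ for large $n$.
\end{itemize}

\section{Network Model and Protocol}

\subsection{Collision channel}

There are $n$ saturated nodes and $\Gamma=n+s$ phases, where the \emph{slack} $s\ge0$ is a fixed integer. Frames of $\Gamma$ slots are indexed by $t=0,1,\ldots$, and time $t$ means the start of frame $t$. In each frame every node chooses one phase. It succeeds if no other node chooses that phase.

\subsection{L-MAC}

Nodes draw their phases independently from their own weight vectors $(w_j)$. Under \emph{ordinary startup}, all weights begin uniform. Success in phase $J$ sets $w_J=1$. Failure in phase $J$ gives
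\begin{equation}
 w_j\leftarrow\beta w_j+(1-\beta)\frac{\1{j\ne J}}{\Gamma-1}.
 \label{eq:update}
\end{equation}
This is the fixed-slot form of L-MAC simulated in \cite{Dester}. Put $\eps=1-\beta$, $a_k=1-\beta^k$, and
\begin{equation}
 \phi_k=\prod_{j\ge k}a_j,\qquad \phi=\phi(\beta)=\phi_1,\qquad \lambda_n=n\phi(\beta_n).
\end{equation}

\subsection{Acquisition time}

Let $U_t$ count the nodes that failed in frame $t-1$, with $U_0=n$ under ordinary startup. Let $K=\inf\{t:U_t=0\}$. The chosen phases first become distinct after
\[
 \tau_n=\Gamma(K-1)
\]
slots, and they never change afterwards.

Throughout, $n$ is large. The positive constants $c,C$ may change between occurrences and may depend on $s$ and other fixed parameters. Logarithms are natural. We use the bounded-differences inequality \cite{McDiarmid}: if a function of $n$ independent variables changes by at most $b$ when one variable changes, it deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/(nb^2)}$. Changing one node's choice alters the outcomes of at most three nodes.

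\begin{table}[t]
\centering
\caption{Counts at time $t$.}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$U_t$ & Nodes of positive age\\
$H_t,\ M_t$ & Holes; excess holes $H_t-s$\\
$N_t,\ S_t$ & Loose nodes; loose sole nodes\\
$X_t,\ Z_t$ & Loose explorers; settled explorers\\
$Y_t$ & All explorers, $X_t+Z_t$\\
$h_t,\ I_t,\ D_t$ & Hits, incidents, and deaths in frame $t$\\
\bottomrule
\end{tabular}
\end{table}

\section{Finite-Population Estimates}

\subsection{Homes, coins, and holes}

A node's \emph{home} is the phase of its last success, and its \emph{age} is the number of failures since then. A node that has never succeeded is \emph{new}. It has no home and has age $\infty$, with $a_\infty=1$. Nodes with a common home have different ages.

By \eqref{eq:update}, a node of age $k$ has weights $(1-a_k)\delta_{\rm home}+a_k\nu$. Here $\nu$ is a mixture of uniform distributions, each omitting at most one phase. Thus every set $\mathcal A$ of phases satisfies
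\begin{equation}
 \frac{|\mathcal A|-1}{\Gamma-1}\le\nu(\mathcal A)\le\frac{|\mathcal A|}{\Gamma-1}.
 \label{eq:nu}
\end{equation}
We generate each choice with a coin. The node \emph{explores} with probability $a_k$, drawing from $\nu$, and otherwise \emph{returns} home. Let $Y_t$ count the explorers.

By \eqref{eq:nu}, any set of explorers avoids a given phase with probability at least $(1-1/(\Gamma-1))^n\ge1/4$. At least $s+Y_t$ phases have no returning node. Hence, given the coins,
\begin{equation}
 \Pp\{\text{a given explorer succeeds}\}\ge\frac{Y_t-1}{4n}.
 \label{eq:succ}
\end{equation}

At each success, toss the node's coins for all subsequent ages in advance. A node is \emph{lost} if its current and later coins all say explore, and \emph{attached} to its home otherwise. New nodes are lost. Any other node becomes lost only through a failed return, and a failed return at age $k$ has this effect with probability $\phi_{k+1}$. For $\beta<1$, an attached node of age $k$ returns with conditional probability
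\begin{equation}
 \frac{\beta^k}{1-\phi_k}\ge\eps,
 \label{eq:return}
\end{equation}
because $1-\phi_k\le\beta^k/\eps$.

A phase is a \emph{hole} if no node is attached to it, and is \emph{contested} if at least two are. A node is \emph{sole} if it is the only node attached to its home. Let $H_t$ count the holes and put $M_t=H_t-s$. At most $2M_t$ nodes are not sole, and $M_K=0$.

Let $\mathcal O_t$ record the choices and coins used before time $t$. Given $\mathcal O_t$, the unused coins are independent with their original laws. In particular,
\begin{equation}
 \E[Y_t\mid\mathcal O_t]\ge\eps U_t.
 \label{eq:YU}
\end{equation}
Let $\mathcal F_t$ also record which nodes are lost at times up to $t$, together with the labels of Section~\ref{sec:labels} when they are in use. Let $\mathcal G_t$ add the coins of frame $t$.

In this section $\beta\ge\beta_0$, where $\beta_0<1$ is a sufficiently large constant. Unless stated otherwise, time zero carries any reachable state with $U_0\ge1$. The estimates therefore apply afresh at $\mathcal O$-stopping times.

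\begin{lemma}[Few explorers]
\label{lem:few}
Fix $\delta\in(0,1)$. If $\beta_0$ is close enough to one, there is a constant $t_0$ such that $\Pp\{Y_t>\delta n\}\le e^{-cn}$ whenever $t\ge t_0$ or $U_0\le\delta n/4$.
\end{lemma}

\begin{IEEEproof}
Let $\Phi_t=\sum_i a_{k_i}=\E[Y_t\mid\mathcal O_t]$, where $k_i$ is the age of node $i$. A failure raises a summand by at most $\eps$, and a success removes it. For $\Phi_t\ge1$, \eqref{eq:succ} and Cauchy--Schwarz give
\[
 \E[\Phi_{t+1}\mid\mathcal O_t]\le\Phi_t+\eps n-\frac{\Phi_t^2(\Phi_t-1)}{4n^2}.
\]
Take $\eps\le\kappa:=(\delta/4)^3/15$. When $\Phi_t\ge\delta n/4$, bounded differences show that $\Phi_t$ falls by at least $\kappa n$, except with probability $e^{-cn}$. It never rises by more than $\eps n$. Put $t_0=\lceil1/\kappa\rceil$ and consider the last $\min\{t,t_0\}$ frames. Since $\Phi_0\le U_0$, we get $\Phi_t\le\delta n/2$ outside an exponentially unlikely event. Concentration of $Y_t$ about $\Phi_t$ finishes the proof.
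\end{IEEEproof}

\begin{lemma}[Holes disappear slowly]
\label{lem:holes}
For $\beta_0\le\beta\le1$, ordinary startup, and integers $T\ge1$, $m\ge0$,
\[
 \Pp\Bigl\{\min_{t\le T}M_t\le m\Bigr\}\le C\,2^m\,\frac Tn\,e^{-c\lambda_n}.
\]
\end{lemma}

\begin{IEEEproof}
Condition on $\mathcal G_t$, omit the subscript $t$, and first suppose $M,Y\le n/50$. Let $r\le2M$ be the number of explorers that are not sole. A \emph{chain} is a sequence of distinct explorers in which only the first is not sole, each lands on the home of the next, and the last lands on a hole. Let $J$ be the largest number of disjoint chains. Let $B$ count the sole returning nodes that fail and become lost.

Trace each newly filled hole backwards through successful explorers. The trace ends at the start of a chain or at a sole node whose home becomes a hole. Different holes have disjoint traces, so $M_{t+1}\ge M-J+B$.

By \eqref{eq:nu} and a union bound, $j$ specified explorers start disjoint chains with probability at most $p^j$, where
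\[
 p=\frac{H}{\Gamma-1}\sum_{l\ge0}\Bigl(\frac{Y}{\Gamma-1}\Bigr)^l\le\frac{2H}{\Gamma-1}.
\]
Hence $\E\binom Jj\le\binom rjp^j$ and $\E4^J\le e^{3rp}$.

Expose the $r$ explorers in turn. Each lands on a sole returning node not yet struck with conditional probability at least $1/2$. Given all landings, the struck nodes become lost independently, each with probability at least $\phi$. Cauchy--Schwarz therefore gives
\[
 \E2^{J-B}\le\bigl(e^{3rp}(1-\phi/4)^r\bigr)^{1/2}
 \le\exp\Bigl(\frac{3rH}{\Gamma-1}-\frac{r\phi}8\Bigr).
\]
The drift of $2^{-M}$ is thus nonpositive when $H\le\phi(\Gamma-1)/24$. Otherwise $M\ge\lambda_n/25-s$, and the drift is at most
\[
 2^{-M}\bigl(e^{6MH/(\Gamma-1)}-1\bigr)\le\frac Cn\Bigl(\frac23\Bigr)^M\le\frac Cne^{-c\lambda_n}.
\]

Each hole is unvisited with probability at least $1/4$. When $M_t$ is at least a fixed multiple of $n$, bounded differences give $M_{t+1}\ge M_t/6$ except with probability $e^{-cn}$. Since $M_0=n$, this covers the first $t_0$ frames as well as the case $M>n/50$. Lemma~\ref{lem:few} covers $Y>n/50$ thereafter. These cases add at most $e^{-cn}$ per frame to the expected drift. Stop when $M_t\le m$ and apply Markov's inequality, using $\lambda_n\le n$.
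\end{IEEEproof}

\subsection{Settled and loose nodes}
\label{sec:labels}

For the rest of this section, $\beta<1$. At time zero, label the sole nodes of age zero \emph{settled} and all other nodes \emph{loose}. The loose count $N_t$ then satisfies $N_0\le2U_0$.

A node that succeeds is labeled settled exactly when no other node was attached to that phase at the start of the frame. A loose node that fails stays loose. A settled node that fails stays settled unless one of the following holds:
\begin{enumerate}
\item[(a)] it had age zero and is now lost;
\item[(b)] another node succeeded at its home;
\item[(c)] it has made at least two failed returns since its last success, and its next coin says explore.
\end{enumerate}
By induction, settled nodes are sole.

A \emph{hit} is a failure of a settled node of age zero. Case (a) is a \emph{birth}, and each hit causes one independently with probability $\phi$. A change from loose to settled is a \emph{death}. A settled node suffers an \emph{incident} if any of the following occurs:
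\begin{itemize}
\item it explores, and another explorer lands on its home;
\item it explores and lands on another explorer's home;
\item case (c) applies.
\end{itemize}
Every change from settled to loose is a birth or an incident.

Let $h_t,I_t,D_t$ count the hits, incidents, and deaths in frame $t$. Let $X_t,Z_t$ count the loose and settled explorers, and let $S_t$ count the loose sole nodes. Note that $h_t\le Y_t=X_t+Z_t$. For a stopping time $\sigma\le n^2$, write
\[
 \av A=\E\sum_{t<\sigma}A_t.
\]

\begin{lemma}[Rare incidents]
\label{lem:inc}
For every $\mathcal F$-stopping time $\sigma\le n^2$,
\begin{gather}
 \av Z\le C\eps\av X,\quad \av Y\le2\av X,\quad \av{Y^2}\le C\av{X^2},
 \label{eq:Z}\\
 \av I\le\frac Cn\Bigl(\eps\av{X^2}+\sqrt{\eps\av{X^2}\av X}\Bigr).
 \label{eq:I}
\end{gather}
\end{lemma}

\begin{IEEEproof}
For each hit, let $d\le\infty$ be the number of consecutive explore coins starting at age one. These variables are independent of each other and of everything revealed up to their hits. For finite $j$, $\Pp\{d=j\}=\beta^{j+1}a_1\cdots a_j$. The product $a_1\cdots a_j$ is at most $\eps$ for $j\ge1$ and at most $24\eps^4$ for $j\ge4$. Hence $\E[d^2;d<\infty]\le C\eps$.

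Let $V_t=Z_t+\eps\sum_i k_i$, summed over the settled nodes making their first return after a hit. By (c), a settled node explores only before that return. A hit in frame $t-j$ therefore contributes at most
\[
 v_j(d)=\1{j\le d<\infty}+\eps j\,\1{d=j-1}
\]
to $V_t$. Both $\sum_j\E v_j$ and $\sum_j\E v_j^2$ are at most $C\eps$. In particular, $\av V\le C\eps\av h$.

Split each $v_j$ into its mean and a centered part, keeping only hits before $\sigma$. The means give a convolution of $(h_t)$ with a kernel of mass at most $C\eps$. Centered parts from different hits are orthogonal. Thus $\av{V^2}\le C\eps^2\av{h^2}+C\eps\av h$. Since $h\le X+V$ and $\eps$ is small,
\begin{equation}
 \av V\le C\eps\av X,\qquad \av{V^2}\le C\eps^2\av{X^2}+C\eps\av X.
 \label{eq:V}
\end{equation}
This proves \eqref{eq:Z}.

Given $\mathcal G_t$, the first two kinds of incident have mean number at most $2Z_tY_t/(\Gamma-1)$. Case (c) requires a first return, at some age $k\ge1$, to fail. That has probability at most $Y_t/(\Gamma-1)$. Each further return fails with probability at most $3/4$, so (c) then follows with probability at most
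\[
 \sum_{j\ge1}(3/4)^{j-1}a_{k+j}\le20\eps k.
\]
Therefore $\av I\le20\av{YV}/(\Gamma-1)$. Now use $Y\le X+V$, Cauchy--Schwarz, and \eqref{eq:V}.
\end{IEEEproof}

\begin{lemma}[Balance of births and deaths]
\label{lem:bal}
For every $\mathcal F$-stopping time $\sigma\le n^2$,
\begin{equation}
 \av D\le2U_0+2\phi\av X+\av I,\qquad \av S\le\av I+\frac4\eps\av D.
 \label{eq:DS}
\end{equation}
Put $\psi(x)=x\min\{x/\Gamma,\eps\}$. If $\sigma$ is an $\mathcal O$-stopping time, then
\begin{equation}
 \av{\psi(X)}\le CU_0+C(1+\lambda_n)\av X/n.
 \label{eq:bal}
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first bound follows from $N_\sigma\ge0$. Let $R_t$ count the returning loose sole nodes. Inequality \eqref{eq:return} applies to every loose sole node except those just relabeled by (c). Hence $\av R\ge\eps(\av S-\av I)$.

A loose node settles if it succeeds in a hole, or if it is sole and returns successfully. Therefore
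\begin{equation}
 \E[D_t\mid\mathcal G_t]\ge\frac{X_t(H_t-1)_+}{4\Gamma}+\frac{R_t}4.
 \label{eq:D}
\end{equation}
This gives the second bound in \eqref{eq:DS}.

Counting the nodes that are not sole gives $H\ge(N-S)/2\ge(X-S)/2$. Separating the cases $S\le X/2$ and $S>X/2$ shows that
\[
 \frac{X(H-1)_+}{4\Gamma}+\frac{\eps S}4\ge\frac{\psi(X)}{16}-\frac X{4\Gamma}.
\]
Combine this with \eqref{eq:D}, \eqref{eq:DS}, and \eqref{eq:I} to obtain
\[
 \frac{\av{\psi(X)}}{16}\le2U_0+\frac{C(1+\lambda_n)}n\av X+\frac{C\eps}n\av{X^2}.
\]
Choose $\delta$, and then $\beta_0$, so that Lemma~\ref{lem:few} applies and $C\eps x^2/n\le\psi(x)/32$ for $x\le\delta n$. Frames with $X>\delta n$ contribute at most $Cn$ each to the last term. Their expected number is at most $t_0\1{U_0>\delta n/4}+n^2e^{-cn}$. Their total contribution is thus at most $CU_0$.
\end{IEEEproof}

\subsection{Contested phases}

Nodes sharing a home can obstruct each other while rarely exploring. The next lemma bounds the time spent this way, for groups of any size.

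\begin{lemma}[Duration of contests]
\label{lem:contest}
Suppose $\eps=n^{-o(1)}$ and $\lambda_n$ is bounded. For an $\mathcal O$-stopping time $\sigma\le n^2$, put $\Lambda=U_0+\E\sigma/n$. Then $\av{\psi(X)}\le C\Lambda$, and the expected number of times $t<\sigma$ with a contested phase is at most $n^{o(1)}\Lambda$.
\end{lemma}

\begin{IEEEproof}
Since $\eps n\to\infty$, we have $Cx/n\le\psi(x)/2+C'/n$ for a constant $C'$. The first claim follows from \eqref{eq:bal}.

Let $L=\lceil5\eps^{-1}\log n\rceil$. At any time, the expected number of attached nodes of age above $L$ is at most $n\beta^L/\eps\le n^{-3}$. It therefore suffices to count \emph{crowded} times, at which two nodes of age at most $L$ share a home.

At a crowded time, let $i$ be the older node of such a pair. Observe the next $L$ frames, stopping early after any frame in which an explorer succeeds. We claim that, with conditional probability at least $\eps^6$, node $i$ makes no successful return during this observation.

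Until $i$ succeeds, let $k$ be its age and let $g<k$ be the age of the youngest node with the same home. Let $\chi_t$ and $\chi'_t$ be the probabilities, given $\mathcal O_t$, that these two nodes return successfully. A successful return requires every other node of that home to explore and all explorers to avoid it. Hence $\chi_t\le\beta^ka_g\le1/4$, and
\begin{equation}
 \chi_t\le4\chi'_t\frac{\beta^ka_g}{\beta^ga_k}
 =4\chi'_t\Bigl(1-\frac{a_{k-g}}{a_k}\Bigr)
 \le4\chi'_t\log\frac{a_k}{a_{k-g}}.
 \label{eq:chi}
\end{equation}

Let $Q$ be the law obtained by conditioning each frame in turn on $i$ making no successful return. Under $Q$, the youngest node returns successfully with probability at least $\chi'_t$. The intervals $[k-g,k]\subset[1,\infty)$ at successive such returns are disjoint. The logarithms in \eqref{eq:chi} at these returns therefore sum to at most $\log(1/a_1)$, and $\E_Q\sum_t\chi_t\le4\log(1/\eps)$. By Jensen's inequality, the probability in the claim is
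\[
 \E_Q\prod_t(1-\chi_t)\ge\exp\Bigl(-\frac43\E_Q\sum_t\chi_t\Bigr)\ge\eps^6.
\]

Call a success \emph{irregular} if it is an exploration or a return at age above $L$. An explorer succeeds with probability at most $(s+U_t)/(\Gamma-1)$. By \eqref{eq:YU}, \eqref{eq:Z}, and $\psi(X)\ge\eps X^2/\Gamma$, the expected number of irregular successes before $\sigma$ is at most
\[
 1+\frac Cn\av{YU}\le1+\frac{C}{\eps n}\av{Y^2}\le C\eps^{-2}\Lambda.
\]

Let $r_j$ count the nodes of age at most $L$ with home $j$. The surplus $\sum_j(r_j-1)_+$ starts at no more than $U_0$. Only irregular successes increase it, each by at most one. Cover the crowded times before $\sigma$ by disjoint windows of $L$ frames, each starting at such a time. By the claim, with conditional probability at least $\eps^6$ a window contains an irregular success, or sees $i$ pass age $L$ and reduce the surplus. At most one window extends past $\sigma$. The expected number of windows is therefore at most $C\eps^{-8}\Lambda$. Finally, $L\eps^{-8}=n^{o(1)}$.
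\end{IEEEproof}

\section{Memory-Dependent Acquisition Laws}

All results in this section assume fixed slack and ordinary startup.

\subsection{The critical window: a logistic limit}

For $\lambda\ge0$, consider the chain on $\{0,1,\ldots\}$ with generator
\begin{equation}
 \begin{aligned}
 \mathcal Lf(m)={}&\lambda m\,[f(m+1)-f(m)]\\
 &+m(m+s)\,[f(m-1)-f(m)].
 \end{aligned}
 \label{eq:gen}
\end{equation}
Let $\Theta_m$, $m\ge1$, be independent, each distributed as the passage time from $m$ to $m-1$. Define $T_{s,\lambda}=\sum_{m\ge1}\Theta_m$. The standard birth--death passage formula gives
\begin{equation}
 \E T_{s,\lambda}=\sum_{m\ge1}\sum_{j\ge m}\frac{\lambda^{j-m}}{j\prod_{l=m}^{j}(l+s)}<\infty.
 \label{eq:mean}
\end{equation}
This mean is strictly increasing in $\lambda$. At $\lambda=0$, each $\Theta_m$ is exponential with rate $m(m+s)$. Thus $T_{s,0}$ is the fixed-slack limit of \cite{Dester} at unit contention intensity.

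\begin{theorem}[Logistic acquisition law]
\label{thm:law}
Suppose $\beta_n<1$, $1-\beta_n=n^{-o(1)}$, and $\lambda_n\to\lambda\in[0,\infty)$. Then
\[
 \tau_n/n^2\xrightarrow{\mathrm d}T_{s,\lambda},
\]
and all moments converge. For $\beta=1$, $\tau_n/n^2\xrightarrow{\mathrm d}T_{s,0}$.
\end{theorem}

The rates in \eqref{eq:gen} have a simple interpretation. In each frame, each of $m$ lost nodes finds a hole with probability about $(m+s)/n$. Otherwise it strikes an owner, who never returns home with probability $\phi=\lambda_n/n$. Appendix~\ref{app:law} shows that temporary absences and contested phases do not alter the limit.

\subsection{Faster forgetting: the $\pi^2/6$ threshold}

\begin{theorem}[Beyond the window]
\label{thm:beyond}
Suppose $\beta_n<1$ and $\beta_n\to1$. For large $n$ and all $x>0$,
\begin{equation}
 \Pp\{\tau_n\le xn^2\}\le C(x+1/n)e^{-c\lambda_n}.
 \label{eq:lower}
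\end{equation}
If also $1-\beta_n=n^{-o(1)}$, then $\log\E\tau_n\le n^{o(1)}(1+\lambda_n)$.
\end{theorem}

The proof is in Appendix~\ref{app:beyond}. Passing to subsequences in the two theorems gives a criterion: when $\beta_n\to1$ and $1-\beta_n=n^{-o(1)}$, the sequence $\tau_n/n^2$ is tight if and only if $\lambda_n$ is bounded.

The transformation law of the Dedekind eta function \cite[Thm.~3.1]{Apostol} states, for $x>0$, that
\begin{equation}
 \phi(e^{-x})=\sqrt{2\pi/x}\;e^{x/24-\pi^2/(6x)}\,\phi(e^{-4\pi^2/x}).
 \label{eq:eta}
\end{equation}

\begin{corollary}[Sharp threshold]
Suppose $(1-\beta_n)\log n\to\gamma\in(0,\infty)$. Then
\begin{align*}
 \gamma<\pi^2/6:&\quad \tau_n/n^2\xrightarrow{\mathrm d}T_{s,0},\\
 \gamma>\pi^2/6:&\quad \frac{\log\log\tau_n}{\log n}\xrightarrow{\mathrm p}1-\frac{\pi^2}{6\gamma}.
\end{align*}
\end{corollary}

\begin{IEEEproof}
By \eqref{eq:eta}, $\lambda_n=n^{1-\pi^2/(6\gamma)+o(1)}$. Apply Theorems~\ref{thm:law} and~\ref{thm:beyond}.
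\end{IEEEproof}

Equation~\eqref{eq:eta} also locates the window. A limit $\lambda\in(0,\infty)$ occurs exactly when
\[
 \frac{\pi^2}{6\log(1/\beta_n)}=\log\frac n\lambda+\frac12\log\frac{12\log n}\pi+o(1).
\]

\subsection{Slower forgetting: a second loss of the quadratic scale}

A small value of $\lambda_n$ does not by itself guarantee the persistent law.

\begin{theorem}[Long contests]
\label{thm:deadlock}
Suppose $n(1-\beta_n)\to\mu\in(0,\infty)$. There is $c>0$ such that
\[
 \liminf_{n\to\infty}\Pp\{\tau_n>cn^2\log n\}>0.
\]
\end{theorem}

At this scale, there is a nonvanishing chance that an owner is absent just as a new node takes its home. Both nodes then return almost every time, and each occasionally succeeds when the other explores. Such a success restores the winner's memory in full. Appendix~\ref{app:deadlock} shows that this exchange can last for order $n\log n$ frames.

Consider the increasing values $\beta=1-2/\log n$, $1-1/\log n$, and $1-1/n$. Mean acquisition time is stretched exponential at the first, of order $n^2$ at the second, and at least of order $n^2\log n$ at the third.

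\section{Numerical Illustration}

Table~\ref{tab:phi} evaluates \eqref{eq:eta}. The population $1/\phi$ at which $\lambda_n=1$ is very sensitive to $\beta$.

\begin{table}[t]
\centering
\caption{Population at which $\lambda_n=1$.}
\label{tab:phi}
\begin{tabular}{@{}ccc@{}}
\toprule
$\beta$ & $\phi(\beta)$ & $1/\phi(\beta)$\\
\midrule
0.80 & $3.4\times10^{-3}$ & $3.0\times10^{2}$\\
0.90 & $1.3\times10^{-6}$ & $7.8\times10^{5}$\\
0.95 & $1.3\times10^{-13}$ & $7.6\times10^{12}$\\
\bottomrule
\end{tabular}
\end{table}

At $\beta=0.95$, $\lambda_n$ is negligible for any practical network. This is consistent with the normalized goodputs $0.9706$ and $0.9728$ reported in \cite{Dester} for $\beta=0.95$ and $\beta=1$ at $n=\Gamma=32$. For $\beta=1$ and zero slack, that paper reports mean acquisition times of $1652$ and $6627$ slots at $n=32$ and $64$. The corresponding values of $n^2\E T_{0,0}=\pi^2n^2/6$ are $1684$ and $6738$. We ran no new simulations, and our asymptotic results give no numerical guarantee at a particular $n$.

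\section{Conclusion}

At fixed slack, with $\beta_n\to1$ and $1-\beta_n=n^{-o(1)}$, L-MAC follows the permanent-reservation law exactly when $n\phi(\beta_n)\to0$. A logistic chain describes the transition, which occurs at $1-\beta_n\sim\pi^2/(6\log n)$. The quadratic scale is lost again at $1-\beta_n\sim\mu/n$, although it holds at $\beta=1$. We have not determined the limiting behavior between the scales $1/n$ and $n^{-o(1)}$, or an upper bound matching Theorem~\ref{thm:deadlock}.

\appendices

\section{Proof of Theorem~\ref{thm:law}}
\label{app:law}

Assume first that $\beta_n<1$. Boundedness of $\lambda_n$ forces $\eps\to0$.

\emph{Step 1: descent to boundedly many collisions.}
Fix a large constant $u$. Start from any state with $U_0=v>u$, and let $\sigma$ be the first time that $U_t\le v/2$, capped at $n^2$. For $0<x\le\eps\Gamma$, we have $X\le x+\Gamma\psi(X)/x$. Lemmas~\ref{lem:inc} and~\ref{lem:contest} give
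\begin{equation}
 \av Y\le2x\,\E\sigma+C(nv+\E\sigma)/x.
 \label{eq:descent}
\end{equation}

If $v>\sqrt n$, then $\av Y\ge\eps v\,\E\sigma/2$ by \eqref{eq:YU}. Taking $x=\eps v/8$ yields $\E\sigma\le Cn/(\eps^2v)\le n^{1/2+o(1)}$.

Now let $v\le\sqrt n$. When no phase is contested, each phase has at most one returning node, so $U_{t+1}\le2Y_t$. Lemma~\ref{lem:contest} therefore gives
\[
 \av Y\ge\frac v4\bigl(\E\sigma-1-n^{o(1)}(v+\E\sigma/n)\bigr).
\]
Taking $x=v/16$ in \eqref{eq:descent} yields $\E\sigma\le Cn/v+n^{1/2+o(1)}$, with $C$ independent of $u$.

There are $O(\log n)$ halvings, and each reaches the cap with probability $O(1/n)$. The reciprocals of their starting values sum to at most $2/u$. Hence $t_*=\inf\{t:U_t\le u\}$ satisfies
\begin{equation}
 \Pp\{t_*>\eta n\}\le\frac{C}{\eta u}+o(1)
 \label{eq:entrance}
\end{equation}
for each $\eta>0$, uniformly over initial states.

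\emph{Step 2: removal of attached loose nodes.}
Restart the clock and labels from a state with $1\le U_0\le u$. All estimates below are uniform over such states. Fix integers $A$ and $m_1>2u$, on which the constants in Steps 2--4 may depend. Put
\[
 \sigma'=\min\{K,An\},\qquad \sigma=\min\{\sigma',\inf\{t:N_t>m_1\}\}.
\]
Lemma~\ref{lem:contest} applied to $\sigma'$ gives $\av{\psi(X)}\le C$ and $n^{o(1)}$ contested times in expectation. As in \eqref{eq:descent}, it follows that $\av Y\le Cn$, and then $\av U\le Cn/\eps$ by \eqref{eq:YU}. These bounds remain valid for $\sigma\le\sigma'$, which we use from now on. Since $X_t\le m_1$ before $\sigma$, Lemmas~\ref{lem:inc} and~\ref{lem:bal} give
\begin{equation}
 \begin{gathered}
 \av Z\le C\eps n,\qquad \av{Y^2}\le Cn,\\
 \av I\le C\sqrt\eps,\qquad \av S\le C/\eps.
 \end{gathered}
 \label{eq:small}
\end{equation}

Call a time \emph{clean} if all loose nodes are lost. At a clean time $N_t=M_t$. At any other time there is a contested phase or a loose sole node. Let $t_1$ be the first clean time, or $\sigma$ if that is earlier. Then $\E t_1\le n^{o(1)}$, and the expected number of births before $t_1$ is at most $2\phi m_1\E t_1=o(1)$.

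Thus, with probability $1-o(1)$, no incident occurs before $\sigma$, $N_{t_1}\le2u$, and $t_1$ is clean or equals $K$. In the absence of incidents, a clean time is followed by a clean time.

\emph{Step 3: the generator.}
Suppose $t_1$ is clean. Let $\sigma_0\ge t_1$ be the earliest of $\sigma$, the first time $N_t=0$, and the end of the first frame with an incident. We claim that every bounded $f$ satisfies
\begin{equation}
 \E\sum_{t_1\le t<\sigma_0}\Bigl|\E[f(N_{t+1})-f(N_t)\mid\mathcal G_t]-\frac{\mathcal Lf(N_t)}n\Bigr|\to0.
 \label{eq:approx}
\end{equation}
Write $m=N_t$, so that there are $m$ lost nodes and $m+s$ holes. Call a birth, or an explorer's landing in a hole, an \emph{event}. The expected number of pairs of events in one frame is at most $CY_t^2/n^2$. By \eqref{eq:small}, frames with an incident or with several events contribute $o(1)$ to \eqref{eq:approx}. It remains to compute two means.

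The mean number of births is $\phi\,\E[h_t\mid\mathcal G_t]$. All nodes of age zero are settled, so exposing the lost nodes in turn gives
\[
 m-C(U_t+1)/n\le\E[h_t\mid\mathcal G_t]\le m+Z_t.
\]
The total error from replacing the mean number of births by $\lambda m/n$ is therefore $o(1)$.

The mean number of lost nodes landing in holes is at most $m(m+s)/(\Gamma-1)$. Let $L$ be as in Lemma~\ref{lem:contest}. Suppose $t\ge t_1+L$ and the previous $L$ frames contained no event. Then the holes and lost nodes were unchanged in those frames, and every lost node failed outside the holes. By \eqref{eq:update}, its distribution $\nu$ gives each hole mass at least $(1-\beta^L)/(\Gamma-1)$. The mean is then $(1+o(1))m(m+s)/n$. The expected number of events is at most $C\av Y/n=O(1)$, so the remaining frames contribute $O(L/n)$. This proves \eqref{eq:approx}.

\emph{Step 4: the Laplace transform.}
Fix $z>0$ and put $F(m)=\E\exp(-z\sum_{j\le m}\Theta_j)$. For $b\in\{0,1\}$, let $f_b$ solve $\mathcal Lf_b=zf_b$ on $\{1,\ldots,m_1\}$, with $f_b(0)=1$ and $f_b=b$ above $m_1$. Then $f_0\le F\le f_1$. The chain is absorbed after finitely many jumps almost surely, so $f_1-f_0\to0$ pointwise as $m_1\to\infty$. Optional stopping and \eqref{eq:approx} give, on the event that $t_1$ is clean,
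\[
 \E\bigl[e^{-z(\sigma_0-t_1)/n}f_b(N_{\sigma_0})\bigr]=\E f_b(N_{t_1})+o(1).
\]

While $N_t=0$, a frame without settled explorers completes acquisition. The expected number of births during such times is at most $\phi\av Z=o(1)$. Hence, on $\{N_{\sigma_0}=0\}$, \eqref{eq:small} gives $(\sigma'-\sigma_0)/n\to0$ in probability.

Always $K\ge\sigma_0$. If $1\le N_{\sigma_0}\le m_1$ and no incident has occurred, then $\sigma_0=An$. If $t_1=K$, then $F(M_{t_1})=1$. Using $f_0$ for the lower bound and $f_1$ for the upper bound, we obtain
\begin{equation}
 \bigl|\E e^{-zK/n}-\E F(M_{t_1})\bigr|\le\varrho+o(1),
 \label{eq:laplace}
\end{equation}
where $\varrho=2e^{-zA}+\max_{m\le2u}(f_1(m)-f_0(m))$. This is trivial for $U_0=0$, with $t_1=0$.

\emph{Step 5: conclusion.}
Return to ordinary startup and apply \eqref{eq:laplace} at $t_*$. By \eqref{eq:entrance} and Lemma~\ref{lem:holes}, we have $t_*\le\eta n$ and $M_{t_*+t_1}>m$ outside an event of probability at most
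\[
 \frac C{\eta u}+C2^m\eta+o(1).
\]
Here $C$ does not depend on $u,A,m_1$. Also $F(m)\downarrow\E e^{-zT_{s,\lambda}}$ as $m\to\infty$. Take the limits in the order $n\to\infty$, then $A,m_1\to\infty$, then $u\to\infty$, then $\eta\to0$, and finally $m\to\infty$. The Laplace transforms of $K/n$ converge to that of $T_{s,\lambda}$, which proves convergence in distribution.

Equations \eqref{eq:entrance} and \eqref{eq:laplace} also give $\E e^{-K/n}\ge c$ from every reachable state. By the Markov property, $K/n$ has uniformly exponential tails, so all moments converge.

For $\beta=1$, $M_t$ is the number of new nodes. It is a nonincreasing Markov chain that reaches zero at $K$. Each new node succeeds with probability at least $M_t/(4\Gamma)$, so Jensen's inequality gives $\E M_t\le4\Gamma/t$. Thus \eqref{eq:entrance} holds for $t_*=\inf\{t:M_t\le u\}$. From a fixed level $m$, the chain falls by one with probability $(1+o(1))m(m+s)/n$, and by more with probability $O(n^{-2})$. Step 5 therefore applies with $t_1=0$ and $\lambda=0$.

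\section{Proof of Theorem~\ref{thm:beyond}}
\label{app:beyond}

Since $M_K=0$, Lemma~\ref{lem:holes} with $m=0$ gives \eqref{eq:lower}.

For the upper bound, start from any state and take $\sigma=n^2$ in \eqref{eq:bal}. Using $\psi(X)\ge\eps X^2/\Gamma$ and $\av X\le n\av{X^2}^{1/2}$, we obtain
\[
 \av{X^2}^{1/2}\le C(1+\lambda_n)n/\eps.
\]
Then \eqref{eq:YU} and \eqref{eq:Z} give $\av U\le Cn^2(1+\lambda_n)/\eps^2$. At some time $t<n^2$ we therefore have $U_t\le u:=C(1+\lambda_n)/\eps^2$ with probability at least $1/2$. Since $\phi\le24\eps^4$, we have $u<n$ for large $n$.

Suppose $1\le U_t\le u$, and take a node of age zero. No node failed at its home in the last frame, so every node of positive age gives that phase weight at least $\eps/\Gamma$. Require all of them to choose it. The $U_t+1$ colliding nodes then give every phase weight at least $\beta\eps/\Gamma$. Require them next to choose distinct phases not used by the other nodes.

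Acquisition thus occurs within $n^2+2$ frames with probability at least $\frac12(\beta\eps/\Gamma)^{2u+1}$, from every state. Repeating the trial gives $\log\E\tau_n\le Cu\log n$, as required.

\section{Proof of Theorem~\ref{thm:deadlock}}
\label{app:deadlock}

Here $\eps\sim\mu/n$, and we use only the filtration $\mathcal O_t$. Let $W_t$ count the new nodes, and call all other nodes \emph{owners}. Fix small constants $w,\delta\le1/10$. Constants denoted $C$ do not depend on them.

\emph{Step 1: creating one pair.}
At time $2$, all homes are distinct. By bounded differences, with high probability there are at least $cn$ nodes of each of the ages $0$, $1$, and $\infty$. New nodes give every phase weight at least $\beta^2/\Gamma$. Hence the following occur in frame $2$ with probability bounded below: exactly one owner explores, it lands on a returning node, and exactly one new node lands on its home. Two nodes then share a home $j$.

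For any constant $t_2$, the conditional probability that no owner explores in frames $3,\ldots,t_2-1$ is at least $\beta^{nt_2^2}$, which is bounded below.

Let $A_t$ be the total age of the owners with unshared homes. Such an owner succeeds with probability at least $1/5$ while its age is at most $\log^2n$. Apply this bound, \eqref{eq:succ}, and bounded differences frame by frame. For a large enough $t_2=t_2(w)$, they give $W_{t_2}\le wn$ and $A_{t_2}\le5n$ on the events above, outside a set of probability $o(1)$.

With probability bounded below, we thus reach a state with exactly one pair sharing a home, $W\le wn$, $A\le5n$, and all finite ages at most $t_2$. Restart the clock there.

\emph{Step 2: stopping rules.}
Let $k_1,k_2$ be the ages of the pair, and put
\[
 x_i=\beta^{-k_i}-1,\qquad \eta=n^{-1/4},\qquad T=\lfloor\delta^2\eps^{-1}\log n\rfloor.
\]
Member $i$ explores with probability $x_i/(1+x_i)$. Let $\sigma$ be the earlier of $T$ and the first time by which one of the following has occurred:
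\begin{enumerate}
\item[(i)] a node outside the pair succeeds at another node's home;
\item[(ii)] a member explores and lands on a phase to which no outside node returns;
\item[(iii)] an outside owner has age above $\log^2n$;
\item[(iv)] $\min\{x_1,x_2\}>\eta$;
\item[(v)] $\max\{x_1,x_2\}>\delta$.
\end{enumerate}
If none occurs by time $T$, the pair still shares a home and $K>T$. We bound the probability of stopping for each reason. For (iii) it is $o(1)$, by a union bound.

\emph{Step 3: dynamics of the pair.}
Set $x_1$ to zero if member $1$ returns, member $2$ explores, and no outside node chooses $j$. Treat $x_2$ symmetrically. Then replace each coordinate $x$ that was not reset by $(x+\eps)/\beta$, an increase between $\eps$ and $2\eps$. This is the true update unless (ii) occurs. We use it in that last frame too.

The reset probabilities of $x_1$ and $x_2$ are $qx_2$ and $qx_1$. Here $q\in[1/5,1]$ is the probability that no outside node chooses $j$, divided by $(1+x_1)(1+x_2)$.

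Let $R=x_1^2-x_1x_2+x_2^2$. The reset step changes $R$ in mean by
\[
 q\,[x_1^3+x_2^3-(x_1+x_2)R]=0.
\]
The aging step never lowers $R$, and raises it by at least $\eps(x_1+x_2)$ when there was no reset. The drift is therefore at least $\eps(x_1+x_2)/2$. Since $R_\sigma\le2\delta^2$,
\begin{equation}
 \eps\av{x_1+x_2}\le4\delta^2.
 \label{eq:R}
\end{equation}

Next put $d=|x_1-x_2|$ and
\[
 G=d\log(d/\eta)+3\min\{x_1,x_2\}\ge-\eta.
\]
Suppose $x_1>x_2$, so that $x_2\le\eta$ before $\sigma$. The reset step changes the first term of $G$ in mean by
\[
 q\Bigl[(x_1+x_2)\,d\log\frac{x_1}d+x_2^2\log\frac{x_1x_2}{\eta^2}\Bigr]\le3qx_1x_2.
\]
Here we used $d\log(x_1/d)\le x_2$ and $x_2\log(x_1/x_2)\le x_1$. The reset step lowers the second term of $G$ in mean by at least $3qx_1x_2$.

Aging raises the minimum by at most $2\eps$. It raises $d$ by at most $2\eps d$ without a reset, and by at most $2\eps$ after one. The derivative of $d\log(d/\eta)$ is at most $\log n$. The drift of $G$ is thus at most
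\[
 6\eps+4\eps(x_1+x_2)\log n.
\]
By \eqref{eq:R}, $\E G_\sigma\le22\delta^2\log n+o(1)$. If (v) occurs without (iv), then $G_\sigma\ge(\delta/5)\log n$. That event therefore has probability at most $110\delta+o(1)$.

For (iv), the minimum must rise from $\eta/2$ to $\eta$ without a reset. This takes at least $\eta/(4\eps)-1$ frames, each with reset probability at least $\eta/5$. The probability is at most $Te^{-c\sqrt n}=o(1)$.

\emph{Step 4: the other nodes.}
Before $\sigma$, exactly $s+W_t+1$ phases are nobody's home. Each new node therefore succeeds with probability at least $W_t/(4\Gamma)$. Set $W_t=0$ for $t\ge\sigma$. Summing the drift bounds $\av{W^2}$, while Jensen's inequality and $W^2\ge W$ bound the mean:
\begin{equation}
 \av{W^2}\le Cwn^2,\qquad \E W_t\le\frac{Cn}{t+1}e^{-t/(8\Gamma)}.
 \label{eq:W}
\end{equation}

The mean number of exploring outside owners is at most $\eps A_t\le C\log^2n$. An outside owner of age $k$ fails with probability at most $\eps k+(W_t+2+\eps A_t)/(\Gamma-1)$. Counting only outside owners in $A_{t+1}$, we get
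\[
 \E[A_{t+1}\mid\mathcal O_t]\le A_t/2+2(W_t+2),\qquad t<\sigma.
\]
Since $W_t$ is nonincreasing, this and \eqref{eq:W} give
\[
 \av A\le Cn\log n,\qquad \av{(W+3)A}\le Cwn^2+o(n^2).
\]

Event (i) at a home other than $j$ requires its owner to explore. Its probability is at most
\[
 \frac{\av{\eps A\,(W+3+\eps A)}}{\Gamma-1}\le Cw+o(1).
\]
Event (i) at $j$ and event (ii) each require a member of the pair to explore. Together they have probability at most
\[
 \frac{2\av{(x_1+x_2)(s+2+W+\eps A)}}{\Gamma-1}.
\]
By \eqref{eq:R}, the term $s+2$ contributes at most $C\delta^2$. The term $\eps A$ contributes $o(1)$. For the term $W$, use
\[
 x_i\le\min\{\delta,2\eps(t+t_2)\}\le\sqrt{2\delta\eps(t+t_2)}
\]
and \eqref{eq:W}. Its contribution is at most $C\sqrt\delta+o(1)$.

In total, one of (i)--(v) occurs by time $T$ with probability at most $C(w+\sqrt\delta)+o(1)$. For small $w$ and $\delta$, this is below $1/2$. Since $\Gamma T\sim(\delta^2/\mu)n^2\log n$, the theorem follows.

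\end{document}
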